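\documentclass[12pt]{extarticle}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{theorem}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\II}{\mathcal{I}}
\newcommand{\NN}{\mathcal{N}}

\title{\bf Nearest Point Problems with Only Real Critical Points:\\ A Local Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The optimization problems behind the spectral theorem and the singular value decomposition have only real critical points. We characterize the irreducible real varieties with a smooth real point whose Euclidean distance problem has this property for generic real data. The variety may be unbounded and may have arbitrary singularities. The property is decided by the third order Taylor expansion of the variety at one general point. It is also equivalent to the branch locus of the problem being isotropic, and to the critical values being the eigenvalues of a real symmetric quadratic matrix polynomial along every line of data. The proof uses intersection cohomology modulo two.
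\end{abstract}

\section{Introduction}
Throughout this article, $X\subset\CC^n$ is an irreducible variety of dimension $m$, with $0<m<n$, that is defined over $\RR$ and has a smooth real point. We write $x\cdot y=\sum x_iy_i$. Given data $u\in\RR^n$, the nearest point problem asks to minimize
\begin{align}\label{eq:ed}
d_u(x)=(x-u)\cdot(x-u)
\end{align}
over the real points of $X$. For generic $u$, that is, for $u$ outside a proper subvariety, $d_u$ has a fixed finite number of complex critical points on the smooth locus $X_{\rm reg}$. This number is the \emph{Euclidean distance (ED) degree} of $X$ \cite{DHOST}. We call $X$ \emph{totally real} if all these critical points are real for generic $u\in\RR^n$.

Our starting point is the work of Friedman and Ho\c{s}ten \cite{FH} on linear optimization over Grassmann and flag varieties. Their matrix models lie on spheres, so their problems are instances of \eqref{eq:ed}. On the projection Grassmannian and on the isospectral flag variety, every critical point is assembled from eigenvectors of a symmetric matrix, and is therefore real; see also \cite{LLY}. On the projection flag variety they find more critical points, and these need not be real. What separates the problems that behave like the eigenvalue problem from all the others? The usual explanation for total reality is a large symmetry group that reduces the problem to diagonal matrices \cite{BD,DLOT}. We give a criterion that is necessary and sufficient and involves no symmetry.

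There is an evident obstruction. A critical point of a function is a \emph{fold} if the kernel of the Hessian is a line on which the third derivative does not vanish. At a fold of $d_u$, two real critical points collide and become complex. We prove that this is the only obstruction, and that it suffices to exclude it on an arbitrarily small piece of $X$.

An irreducible hypersurface $\{g=0\}$ in the data space $\CC^n$ is a \emph{branch hypersurface} if a small loop around its general point permutes the critical points nontrivially. It is \emph{isotropic} if the irreducible polynomial $g$ divides $\nabla g\cdot\nabla g$.

\begin{theorem}\label{thm:main}
Let $X\subset\CC^n$ be an irreducible real variety with a smooth real point and $0<\dim X<n$. Let $k$ be its ED degree. The following are equivalent.
\begin{enumerate}[(a)]
\item The variety $X$ is totally real.
\item The manifold of smooth real points of $X$ has a nonempty open subset on which no function $d_u$, $u\in\RR^n$, has a fold.
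\item Every branch hypersurface is isotropic.
\item There is a polynomial $\mathcal E(u,r)$ whose roots in $r$ are, for generic $u$, the critical values of $d_u$, and for all $u,v\in\RR^n$ there are real symmetric $k\times k$ matrices $A,B,C$ with
$$\mathcal E(u+sv,r)=\det\big(r\,{\rm Id}_k-A-sB-s^2C\big).$$
\end{enumerate}
\end{theorem}

The content lies in the implications that start from (b). For maps in general, the absence of real folds says nothing about complex preimages, as $x\mapsto x^3+x$ shows. Moreover, (b) makes no assumption on the singularities of $X$, on its other real components, or on its behavior at infinity.

Condition (b) can be tested without solving the critical equations. Near a smooth real point $x$, write $X$ as the graph of a map $\varphi=\varphi_2+\varphi_3+\cdots$ from the tangent space to the normal space, with $\varphi_j$ homogeneous of degree $j$.

\begin{theorem}\label{thm:test}
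Let $X$ be as in Theorem~\ref{thm:main}, and let $(x,\xi)$ be a generic real point of its normal bundle. Then $X$ is totally real if and only if the cubic form $\xi\cdot\varphi_3$ vanishes on every eigenvector of the quadratic form $\xi\cdot\varphi_2$ whose eigenvalue is simple and nonzero.
\end{theorem}

Differential geometers know this condition as the \emph{Dupin} condition: each principal curvature is constant along its own curvature directions; see \cite{Cecil,Pinkall}. Proper Dupin hypersurfaces are algebraic \cite{CCJ}. Recently, Wiesendorf \cite{Wiesendorf} proved that smooth Dupin submanifolds are locally Nash, and that their nondegenerate distance functions are perfect Morse functions in the compact embedded case. These results concern the real critical points on the submanifold. Theorem~\ref{thm:main} concerns the complex critical points on its Zariski closure, which may be singular and unbounded. The easy implication from (a) to (b) is an instance of the principle that real fibered morphisms do not ramify at smooth real points \cite{KummerShamovich}.

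In Section~\ref{sec:cone}, we lift $X$ to a cone $\hat X$ in the light cone and study its dual hypersurface $W$. Condition (b) gives a normal form for $W$ at general focal points (Proposition~\ref{prop:normalform}). In Section~\ref{sec:modtwo}, we deduce that the Fourier transform exchanges the intersection complexes of $W$ and $\hat X$ with coefficients in $\FF$ (Theorem~\ref{thm:fourier}). It follows that any two vanishing cycles of hyperplane sections have even intersection number (Theorem~\ref{thm:even}). In Section~\ref{sec:reality}, we use this to show that the reality of a critical point is detected by an intersection number which is invariant under deformation of the data. This proves both theorems. Section~\ref{sec:examples} contains examples.

The link between Fourier transforms and vanishing cycles of hyperplane sections is due to Brylinski \cite{Brylinski}. The special behavior of quadric cones modulo two is familiar from modular representation theory \cite{JMW}. Intersecting vanishing cycles with the real locus is a classical technique; see \cite{Arnold,Vassiliev}.

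\section{The Light Cone Model}\label{sec:cone}
We begin by recording why folds are an obstruction.

\begin{lemma}\label{lem:fold}
Suppose that $d_{u_0}$ has a fold at a smooth real point $x$ for some $u_0\in\RR^n$. Then $X$ is not totally real, and it has a branch hypersurface that is not isotropic.
\end{lemma}
\begin{proof}
By the splitting lemma and the normal form of a fold, there are real analytic coordinates near $x$, depending on $u$, in which $d_u=y_1^3+\alpha(u)y_1+\beta(u)+\sum_{j>1}\pm y_j^2$, with $\alpha(u_0)=0$. If $v$ spans the kernel of the Hessian, then the derivative of $d_u$ at $x$ in the direction $v$ is $2(x-u)\cdot v$. Hence $d\alpha(u_0)\neq0$. The two critical points $y_1=\pm\sqrt{-\alpha/3}$ are not real on the open set $\alpha>0$. They are exchanged by a loop around $\{\alpha=0\}$, and the normal vector of this hypersurface at a real point is real, hence not isotropic.
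\end{proof}

Let $V=\CC^{n+2}$, with coordinates $z=(z_0,{\bf z},z_\infty)$ and bilinear form
$$\langle z,z'\rangle={\bf z}\cdot{\bf z}'-z_0z'_\infty-z_\infty z'_0.$$
We use this form to identify $V$ with its dual. On $V_\RR$ it has signature $(n+1,1)$, and
$$\Gamma=\{z\in V_\RR:\langle z,z\rangle<0,\ z_0>0\}$$
is an open convex cone. No vector of $\Gamma$ is orthogonal to a nonzero real null vector.

A point $x\in\CC^n$ lifts to the null vector $\hat x=(1,x,\frac12x\cdot x)$. Let $\hat X\subset V$ be the closure of the cone over the lift of $X$. Each $z\in V$ defines a function $f_z(x)=\langle\hat x,z\rangle$ on $X$, and
\begin{align}\label{eq:sphere}
f_z=\tfrac12(r-d_u)\qquad\text{for}\qquad z=z(u,r):=\big(1,u,\tfrac12(u\cdot u-r)\big).
\end{align}
For $x\in X_{\rm reg}$, let $N_x$ be the space of $z\in V$ such that $f_z$ and its differential vanish at $x$. This is the conormal space of $\hat X$ at $\hat x$. It has dimension $n+1-m$ and contains $\hat x$. The spaces $N_x$ form a vector bundle $\NN$ whose total space has dimension $n+1$. Let $\pi:\NN\to V$ be the map $(x,z)\mapsto z$, and let $W$ be the closure of its image. Thus $W$ is the dual variety of $\hat X$.

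For $(x,z)\in\NN$, let $H(x,z)$ be the Hessian of $f_z$ at $x$. The kernel of $d\pi$ is $\ker H(x,z)\times0$. If $x$ is real, then in an orthonormal basis of $T_xX$ we have
\begin{align}\label{eq:shift}
H(x,z+s\hat x)=H(x,z)-s\,{\rm Id}_m.
\end{align}
So $\pi$ is generically an immersion, and $W$ is an irreducible hypersurface with Zariski dense real points. Let $p$ be its real irreducible homogeneous equation. We also put
$$D_x=\{z\in N_x:\det H(x,z)=0\}\qquad\text{and}\qquad\ell_x=\langle\hat x,\cdot\rangle.$$

A real point of $\NN$ is \emph{regular} if the number of distinct eigenvalues of $H$ takes its largest possible value there. This is a nonempty Zariski open condition, invariant under $z\mapsto z+s\hat x$. Near a regular point the eigenvalues are analytic and have constant multiplicities. For real $x$, the projection $D_x\to N_x/\CC\hat x$ is finite by \eqref{eq:shift}, and its fibers over real points are real. Hence, for generic real $x$, the regular real points are Zariski dense in $D_x$.

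\begin{proposition}\label{prop:normalform}
Let $U$ be an open set as in condition (b), let $x\in U$, and let $y\in D_x$ be a regular real point. Put $\mu=\dim\ker H(x,y)$. There are holomorphic coordinates
$$(a,b,c,\eta,\tau)\in\CC\times\CC\times\CC^\mu\times\CC^{m-\mu}\times\CC^{n-m}$$
on $V$, centered at $y$, in which $\{ab=c\cdot c\}$ is an analytic branch of $W$ and $\ell_x=b+\eta\cdot\eta$.
\end{proposition}
\begin{proof}
The first two steps are the classical description of curvature spheres; see \cite{Cecil,Pinkall}. In these steps we work with the real points of $\NN$ near $(x,y)$.

\emph{Step 1: the focal manifold.} Let $\kappa$ be the eigenvalue of $H$ that vanishes at $(x,y)$. It has constant multiplicity $\mu$. By \eqref{eq:shift}, the set $E=\{\kappa=0\}$ is a smooth hypersurface. At a point $(x',y')\in E$, let $K=\ker H$, and let $T$ be the third derivative of $f_{y'}$ restricted to $K$. First order perturbation of the eigenvalue $\kappa$ gives
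$$T(v,v',v'')=d\kappa(v,0)\,(v'\cdot v'')\qquad\text{for }v,v',v''\in K.$$
We claim that $d\kappa(v,0)=0$. If $\mu\geq2$, take a unit vector $v'\in K$ orthogonal to $v$. Then $d\kappa(v,0)=T(v,v',v')=T(v',v,v')=0$. Suppose that $\mu=1$ and $\sigma=d\kappa(v,0)\neq0$. Then all nearby points of $E$ are folds. The vector $(v,\sigma\hat x')$ is tangent to $E$, and $z_0$ has nonzero derivative along it. So one of these folds has $z_0\neq0$, which contradicts (b) by \eqref{eq:sphere}.

Thus $\ker d\pi\subset TE$, and $\pi|_E$ has constant rank. Its image is a real analytic manifold $F\subset V_\RR$ of dimension $n-\mu$, and its fibers have dimension $\mu$. For $y'\in F$, put $L_{y'}=(T_{y'}F)^\perp$, a space of dimension $\mu+2$. The form $\langle\hat x,dz\rangle$ vanishes on $\NN$, so $\hat x'\in L_{y'}$ for all $(x',y')\in E$. In particular, $L_{y'}$ contains two independent real null vectors, and is therefore nondegenerate.

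\emph{Step 2: the branch.} Every point near $y$ is uniquely $y'+w$ with $y'\in F$ and $w\in L_{y'}$ small. Define $\rho(y'+w)=\langle w,w\rangle$, so that $d\rho=2\langle w,\cdot\rangle$. Every point of $\NN$ near $(x,y)$ has the form $(x',y'+s\hat x')$ with $(x',y')\in E$. Hence $\rho\circ\pi=0$. Since $\pi$ is an immersion for $s\neq0$, the polynomial $p$ vanishes on open pieces of the real hypersurface $\{\rho=0\}$ arbitrarily close to $y$. The complex germ $\{\rho=0\}$ is the product of a manifold with a quadric cone of rank $\mu+2\geq3$. It is irreducible, so it is a branch of $W$.

\emph{Step 3: the function $\ell=\ell_x$ on $F$.} Near $y$, the set $D_x$ is a submanifold of $F$ of dimension $n-m$. The function $\ell|_F$ is critical at $y$, and we claim that the kernel of its Hessian is $T_yD_x$. Let $(\dot x,\dot y)$ be tangent to $E$, and let $\dot{\hat x}$ be the corresponding derivative of the lift. Differentiating the relation $\hat x'\perp T_{y'}F$ shows that the Hessian pairs $\dot y$ with $\zeta\in T_yF$ to give $-\langle\dot{\hat x},\zeta\rangle$. So $\dot y$ is in the kernel if and only if $\dot{\hat x}$ lies in $L_y\cap\hat x^\perp\cap\{z_0=0\}$. This space has dimension $\mu$ and contains the lift of $K$. The condition therefore says that $\dot x\in K$. In that case $(0,\dot y)$ is tangent to $E$, that is, $\dot y\in T_yD_x$. The reverse inclusion follows by taking $\dot x=0$.

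\emph{Step 4: coordinates.} We complexify and choose coordinates $(w,\eta,\tau)$ with $\rho=w\cdot w$, $F=\{w=0\}$ and $D_x=\{w=\eta=0\}$. By Step 3 and the Morse lemma with parameters, we may change $\eta$ so that $\ell=\eta\cdot\eta+b(w,\tau)$. At $y$ we have $db=d\ell\neq0$.

At a point $y'+s\hat x$ of $N_x$, with $y'\in D_x$, we have $\rho=\ell=0$ and $d\rho=2s\,d\ell$. Since $\rho$ does not depend on $\eta$, it follows that $N_x$ lies in the manifold $\Sigma=\{\eta=b=0\}$, and that $\rho|_\Sigma$ is critical along $N_x$. The codimension of $N_x$ in $\Sigma$ is $\mu$. The Hessian of $\rho|_\Sigma$ at $y$ has the rank of $\langle\cdot,\cdot\rangle$ on $L_y\cap\hat x^\perp$, which is also $\mu$. By the Morse--Bott lemma, there are $\mu$ functions $c(w,\tau)$ with $\rho=-c\cdot c$ on $\Sigma$. Hence $\rho=ab-c\cdot c$ for some function $a(w,\tau)$ vanishing at $y$. The quadratic part of $\rho$ has rank $\mu+2$, so $(a,b,c)$ can replace $w$ as coordinates.
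\end{proof}

\section{Vanishing Cycles Modulo Two}\label{sec:modtwo}
In this section we turn the local normal form into a global statement. All sheaves and (co)homology groups have coefficients in $\FF$. Note that every local system of rank one over $\FF$ is constant.

\subsection{The Fourier transform}
For a variety $Z$, let $\II_Z$ be its intersection complex, normalized to be the constant sheaf in degree $0$ on $Z_{\rm reg}$. Its cohomology is $IH^*(Z)$. We write ${\rm SS}$ for the microsupport. We use the following standard facts, which hold over any field; see \cite{BBD,GM} and \cite[Sections 3.7, 5.5, 8.6 and 10.3]{KS}.
\begin{enumerate}[(P1)]
\item If $Z$ is irreducible, then $\II_Z[\dim Z]$ is a simple self-dual perverse sheaf. Locally, $\II_Z$ is the direct sum of the intersection complexes of the analytic branches of $Z$. A simple perverse sheaf with support $S$ is the intermediate extension of a local system. For $j\neq\dim S$, its cohomology sheaf $\mathcal H^{-j}$ is zero or has support of dimension less than $j$.
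\item If $\mathcal P$ is perverse and $Z$ is a closed subvariety, then the local cohomology sheaves $\mathcal H^j_Z(\mathcal P)$ vanish for $j<-\dim Z$.
\item For a linear form $\ell$, the vanishing cycle functor $\phi_\ell\mathcal F=(R\Gamma_{\{{\rm Re}\,\ell\geq0\}}\mathcal F)|_{\ell=0}$ preserves perversity. Its stalk at a point is the cohomology of a small ball relative to the Milnor fiber of $\ell$, with coefficients in $\mathcal F$. It is supported on $\{z:(z,\ell)\in{\rm SS}(\mathcal F)\}$.
\item The shifted Fourier--Sato transform $\Phi(\mathcal F)=\mathcal F^\wedge[n+2]$ is an autoequivalence of the category of conic perverse sheaves on $V$. Its square is pullback by $-1$. Up to sign, it acts on microsupports by exchanging the factors of $T^*V=V\times V$. If $\mathcal F$ is self-dual and $\ell=\langle v,\cdot\rangle$, then
\begin{align}\label{eq:stalk}
\mathcal H^{j}(\Phi\mathcal F)_v^{\,*}\,\cong\, H^{-j-n-2}\big(V,\{{\rm Re}\,\ell<0\};\mathcal F\big)\,\cong\,\mathcal H^{-j-n-2}(\phi_\ell\mathcal F)_0.
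\end{align}
\end{enumerate}

\begin{theorem}\label{thm:fourier}
If $X$ satisfies condition (b), then $\Phi(\II_W[n+1])\cong\II_{\hat X}[m+1]$.
\end{theorem}
\begin{proof}
Fix a generic point $x\in U$ and write $\ell=\ell_x$. We will compute the sheaf
$$\mathcal S=\mathcal H^m(\phi_\ell\II_W).$$

We first check that $\phi_\ell\II_W$ is supported on $N_x$. Each of the finitely many components of ${\rm SS}(\II_W)$ is a Lagrangian variety that is conic in both factors. It is therefore the conormal variety of a cone $S$ in the second factor. Since $x$ is generic, either $\hat x\notin S$ or $\hat X\subset S$. In the second case the fiber of the conormal variety over $\hat x$ lies in $N_x$, because Whitney's condition (a) holds at a generic point of $\hat X$. Now apply (P3).

Thus $\phi_\ell\II_W[n+1]$ is a perverse sheaf on the vector space $N_x$ of dimension $n+1-m$. Its cohomology sheaf in the lowest possible degree is $\mathcal S$. We examine this sheaf at two kinds of points.

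Let $z\in N_x\setminus D_x$. Then $\pi$ maps a neighborhood of $(x,z)$ isomorphically onto a smooth branch of $W$. At a nearby point $(x',z')\in\NN$ we have
$$\ell(z')=f_{z'}(x)=\tfrac12H(x',z')(x-x',x-x')+O(|x-x'|^3)$$
in local coordinates on $X$. So on this branch $\ell$ is a Morse--Bott function of rank $m$ with critical manifold $N_x$. By (P1), the branch contributes a direct summand $\FF$ to $\mathcal S_z$. A generic point of $N_x$ is a smooth point of $W$, so $\mathcal S$ has generic rank one.

Next let $y\in D_x$ be a regular real point, and consider the branch in Proposition~\ref{prop:normalform}. The cone $Z=\{ab=c\cdot c\}$ has dimension $\mu+1$. Its link is the unit tangent bundle of the sphere $S^{\mu+1}$. The Euler number of a sphere is even, so the link has cohomology $\FF$ in each of the degrees $0,\mu,\mu+1,2\mu+1$. The stalk of $\II_Z$ at the vertex retains the degrees $0$ and $\mu$. The Milnor fiber $Z\cap\{b=-1\}\cong\CC^\mu$ is smooth and contractible. Hence the stalk of $\phi_b\II_Z$ at the vertex is $\FF$ in degree $\mu$. By the Thom--Sebastiani theorem \cite{Massey}, adding $\eta\cdot\eta$ shifts this degree by $m-\mu$. So this branch contributes a direct summand $\FF$ to $\mathcal S_y$.

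Let $\iota$ be the inclusion of a dense Zariski open subset of $N_x$. By (P2), the map $\mathcal S\to\iota_*\iota^*\mathcal S$ is injective, and it is bijective if the complement has codimension at least two. Injectivity shows that $\mathcal S$ is a subsheaf of the constant sheaf $\FF$. It is therefore constant on the Zariski open set $O$ where its stalks are nonzero. We have seen that $O$ contains $N_x\setminus D_x$ and a Zariski dense subset of $D_x$. So the complement of $O$ has codimension at least two, and $\mathcal S$ is constant on all of $N_x$. In particular, its stalk at the origin is $\FF$.

Put $\mathcal G=\Phi(\II_W[n+1])$. By \eqref{eq:stalk}, the stalk of $\mathcal H^{-m-1}(\mathcal G)$ at $\hat x$ is dual to $\mathcal S_0=\FF$. As $\mathcal G$ is conic and constructible, this holds at a generic point of $\hat X$, which has dimension $m+1$. But $\mathcal G$ is simple. By (P1), its support has dimension $m+1$ and so equals $\hat X$. Its local system has rank one and is therefore constant.
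\end{proof}

\subsection{Intersection numbers of vanishing cycles}
Let $Y\subset\PP(V)$ be the projective variety with cone $\hat X$. Fix an algebraic Whitney stratification of $Y$, invariant under complex conjugation, with dense stratum $Y^\circ$. Let $\mathcal B\subset V\setminus W$ be the Zariski open set of $z$ for which the hyperplane $z^\perp$ is transverse to all strata. By Thom's isotopy lemma, the stratified pairs $(Y,Y_z)$, where $Y_z=Y\cap z^\perp$, form a locally trivial family over $\mathcal B$. So do the manifolds $Y_z^\circ=Y^\circ\cap z^\perp$.

By biduality, there is a dense Zariski open set $W^\circ\subset W$ of hyperplanes that are transverse to the stratification except at a single point, where they have a nondegenerate tangency with $Y^\circ$. A nearby transverse section contains a small vanishing sphere of dimension $m-1$. A \emph{vanishing cycle} in $H_{m-1}(Y_z^\circ)$ is any class obtained from such a sphere by transport along a path in $\mathcal B$. For each vanishing cycle $\delta$ we have $\delta\cdot\delta=0$ in $\FF$. By the Picard--Lefschetz formula \cite{Lamotke}, some loop in $\mathcal B$ acts on $H_{m-1}(Y_z^\circ)$ by $T_\delta(\alpha)=\alpha+(\alpha\cdot\delta)\delta$.

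\begin{theorem}\label{thm:even}
If $X$ satisfies condition (b), then $\delta\cdot\delta'=0$ in $\FF$ for all $z\in\mathcal B$ and all vanishing cycles $\delta,\delta'\in H_{m-1}(Y_z^\circ)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:fourier} and (P4), the Fourier transform of $\II_{\hat X}[m+1]$ is supported on $W$. So for $z\in\mathcal B$, formula \eqref{eq:stalk} shows that the restriction map
$$IH^*(\hat X)\longrightarrow IH^*\big(\hat X\cap\{\langle z,\cdot\rangle=-1\}\big)=IH^*(Y\setminus Y_z)$$
is an isomorphism. Here we used that $\hat X\cap\{{\rm Re}\langle z,\cdot\rangle<0\}$ is the product of $Y\setminus Y_z$ with a half plane. Hence the local system $IH^*(Y\setminus Y_z)$ on $\mathcal B$ is constant. In the Gysin sequence of local systems
$$IH^{m}(Y\setminus Y_z)\longrightarrow IH^{m-1}(Y_z)\longrightarrow IH^{m+1}(Y),$$
both outer terms are therefore constant. Thus every monodromy operator $T$ on the middle term satisfies $(T-1)^2=0$, that is, $T^2=1$.

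Suppose that $\delta\cdot\delta'=1$. Then $T_\delta T_{\delta'}$ preserves the plane spanned by $\delta$ and $\delta'$, and acts on it with order three. The natural maps
$$H_{m-1}(Y_z^\circ)=H_c^{m-1}(Y_z^\circ)\longrightarrow IH^{m-1}(Y_z)\longrightarrow H^{m-1}(Y_z^\circ)$$
commute with monodromy, and their composition is the intersection form. This form is nondegenerate on our plane, so the plane embeds in $IH^{m-1}(Y_z)$. This contradicts $T^2=1$.
\end{proof}

\section{From Parity to Reality}\label{sec:reality}
We now bring in complex conjugation. The following lemma is due to Arnold \cite{Arnold}. We recall the proof because our manifolds are not compact.

\begin{lemma}\label{lem:arnold}
Let $Z$ be a smooth complex variety of pure dimension $d$ defined over $\RR$, and let $\delta\in H_d(Z)$ be represented by a map $f:S^d\to Z$. Then $\delta\cdot Z(\RR)=\delta\cdot\bar\delta$ in $\FF$.
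\end{lemma}
\begin{proof}
The left side is defined because $Z(\RR)$ is a closed submanifold. Put $f$ in general position. Then $\delta\cdot\bar\delta$ counts the pairs $(a,b)$ with $f(a)=\overline{f(b)}$. The involution $(a,b)\mapsto(b,a)$ acts on these pairs, and its fixed points correspond to the points of $f^{-1}(Z(\RR))$.
\end{proof}

\begin{theorem}\label{thm:hyperbolic}
If $X$ satisfies condition (b), then $p$ has no zeros in $V_\RR+i\Gamma$. Equivalently, $p$ is hyperbolic with respect to every vector of $\Gamma$.
\end{theorem}
\begin{proof}
Fix $e\in\Gamma$ with $p(e)\neq0$, and choose the stratification so that $Y^\circ$ does not meet $e^\perp$. For $z\in V$, consider the function $h_z=\langle z,\cdot\rangle/\langle e,\cdot\rangle$ on $Y^\circ$. Its fiber over $t$ is $Y^\circ_{z-te}$. The real locus $M=Y^\circ(\RR)$ is a closed submanifold of $Y^\circ$ of real dimension $m$. The real null lines form a compact sphere disjoint from $e^\perp$. Hence $h_z$ is bounded on $M$, locally uniformly in $z$.

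Let $\Delta_z=\{t\in\CC:z-te\notin\mathcal B\}$. There is a dense Zariski open set $\Omega\subset V$ over which the sets $\Delta_z$ form a finite unramified covering, and for which the lines $z+\CC e$ meet $W$ only in $W^\circ$. The set
$$\mathcal C=\{(z,\lambda)\in\Omega\times\CC:z-\lambda e\in W\}$$
is isomorphic to a Zariski open subset of $W\times\CC$. It is therefore path connected, and it has real points. For $(z,\lambda)\in\mathcal C$, the function $h_z$ has exactly one critical point with value $\lambda$, and this point is nondegenerate.

Let $\gamma$ be an arc from $\lambda$ to $iR$ that otherwise avoids $\Delta_z$, where $R>\sup_M|h_z|$. Transporting the vanishing sphere along $\gamma$ sweeps out the \emph{thimble} $J$, a map from an $m$-dimensional disk to $Y^\circ$. Its boundary lies over $iR$ and misses $M$. So the intersection number $J\cdot M\in\FF$ is defined.

\emph{Claim. If $z$ is real, then for every $\gamma$ we have $J\cdot M=1$ if $\lambda$ is real, and $J\cdot M=0$ otherwise.}

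Since $h_z$ is real on $M$, all intersections lie over $\gamma\cap\RR$. After a homotopy, $\gamma$ crosses $\RR$ transversally, and leaves $\lambda$ vertically upwards if $\lambda$ is real. At a crossing $t\neq\lambda$, the thimble meets the real variety $Z=Y^\circ_{z-te}$ in a vanishing cycle $\delta$. The contribution of this crossing is $\delta\cdot Z(\RR)=\delta\cdot\bar\delta$ by Lemma~\ref{lem:arnold}. The class $\bar\delta$ is also a vanishing cycle, so the contribution is zero by Theorem~\ref{thm:even}. If $\lambda$ is real, then so is the critical point, and $h_z=\lambda+\sum\epsilon_jy_j^2$ in real coordinates, with $\epsilon_j=\pm1$. Near this point the thimble is given by $y_j\in\exp(\epsilon_j\pi i/4)\,\RR$. It meets $M=\RR^m$ transversally in one point. This proves the claim.

Now let $(z^{(1)},\lambda^{(1)})\in\mathcal C$ with $z^{(1)}$ real. Join it to a real point $(z^{(0)},\lambda^{(0)})$ by a path $(z^{(s)},\lambda^{(s)})$ in $\mathcal C$, $0\leq s\leq1$. Choose $R$ larger than $\sup_M|h_{z^{(s)}}|$ and than the moduli of all points of $\Delta_{z^{(s)}}$, for all $s$. An isotopy of $\CC$ that fixes $iR$ and follows the sets $\Delta_{z^{(s)}}$ carries an arc for $s=0$ to arcs for all $s$. By the Morse lemma with parameters and homotopy lifting over $\mathcal B$, their thimbles form a homotopy in $Y^\circ$. The boundaries never meet $M$, so $J\cdot M$ does not depend on $s$. By the claim, $\lambda^{(1)}$ is real.

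Thus $p(z-te)$ has only real roots for generic real $z$. Since $p(e)\neq0$, the same holds for all real $z$ by continuity. Continuity of the roots also shows that every real point of $W$ is a limit of real points of $W^\circ$. Each of the latter is tangent to $Y$ at a real point, so it is orthogonal to a nonzero real null vector. Hence $W$ does not meet the open cone $\Gamma$. The argument therefore applies to every $e\in\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:fold}, each of (a) and (c) implies (b). For generic $u$, the critical values of $d_u$ are distinct, since the critical value at $x$ has gradient $2(u-x)$ as a function of $u$. So a critical point for generic real data is real as soon as its value is real. Hence (d) implies (a). It remains to derive (c) and (d) from (b).

Let ${\bf n}=(0,0,1)$, and write $p(z+s{\bf n})=s^jp_*(z)+(\text{lower powers of }s)$ with $p_*\neq0$. Letting $s\to\infty$ through real values, Theorem~\ref{thm:hyperbolic} and Hurwitz's theorem show that $p_*$ has no zeros in $V_\RR+i\Gamma$. It does not depend on $z_\infty$, and $\Gamma+\RR{\bf n}$ is the half space $z_0>0$. So $p_*$ has no zeros with ${\rm Im}\,z_0>0$. Being homogeneous, it is a multiple of a power of $z_0$. Consequently a constant multiple $\mathcal E(u,r)$ of $p(z(u,r))$ is monic in $r$. By \eqref{eq:sphere}, it is the irreducible equation of the closure of the set of pairs $(u,r)$ such that $r$ is a critical value of $d_u$. This is the ED polynomial of \cite{OS}, and its degree in $r$ is $k$.

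We prove (d), where we may assume $v\neq0$. The vectors $(1,u,0)$, $(0,v,0)$ and ${\bf n}$ span a real three-dimensional space that meets $\Gamma$. By the Helton--Vinnikov theorem \cite{HV,LPR}, a hyperbolic ternary form is a multiple of the determinant of a real symmetric linear pencil that is positive definite on the hyperbolicity cone. So, up to a constant,
$$p(1,u+sv,z_\infty)=\det(A_0+sA_1+z_\infty A_2).$$
For every real $s$, the matrix on the right is positive definite when $z_\infty$ is large. Hence $A_2$ is positive semidefinite, and after a congruence $A_2={\rm Id}\oplus0$. The lower right block of $A_0+sA_1$ is then positive definite for all real $s$, so it does not depend on $s$. Its Schur complement is $z_\infty{\rm Id}$ plus a real symmetric matrix of degree at most two in $s$. We obtain (d) by substituting $z_\infty=\frac12\big((u+sv)\cdot(u+sv)-r\big)$ and comparing leading terms in $r$.

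We prove (c). Let $\psi$ be the projection $z\mapsto(z_0,{\bf z})$ on the open set $z_0\neq0$. It is finite on $W$ because $\mathcal E$ is monic. Generically, $R\psi_*\II_W$ is the permutation local system of the critical points. Let $\{g=0\}$ be a branch hypersurface. Then $R\psi_*\II_W$ is not locally constant at a general point of the cone over it, so its microsupport contains the conormal line of that cone. By the estimate for proper direct images \cite[Proposition 5.4.4]{KS}, the pullback of a nonzero conormal vector is a covector $\langle w,\cdot\rangle$ that occurs in ${\rm SS}(\II_W)$. It does not involve $dz_\infty$, so $w_0=0$, and ${\bf w}$ is a nonzero multiple of $\nabla g$. By Theorem~\ref{thm:fourier} and (P4), $w$ lies in $\hat X$ and is therefore a null vector. Hence ${\bf w}\cdot{\bf w}=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
In the graph coordinates $v\in T_xX$ we have
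$$d_{x+s\xi}=s^2\,\xi\cdot\xi+\big(v\cdot v-2s\,\xi\cdot\varphi_2(v)\big)-2s\,\xi\cdot\varphi_3(v)+O(|v|^4).$$
So the test fails at a real point $(x,\xi)$ if and only if $d_{x+s\xi}$ has a fold at $x$ for some $s\in\CC$, and this $s$ is necessarily real. If $X$ is totally real, the test never fails, by Lemma~\ref{lem:fold}.

Otherwise it fails somewhere, by Theorem~\ref{thm:main}. Since a simple eigenvalue and its eigenvector vary continuously, it then fails on a nonempty open subset of the real normal bundle. The set of complex points $(x,\xi)$ such that some $d_{x+s\xi}$ has a fold at $x$ is constructible, and we have just seen that it is Zariski dense. It therefore contains every generic point.
\end{proof}

\section{Problems from Linear Algebra and Geometry}\label{sec:examples}
We first return to the problems that motivated our question.

\begin{example}
Let $X$ be the projection Grassmannian and let $P$ be a real point. Conjugation by $2P-{\rm Id}$ preserves $X$, fixes the normal space at $P$, and acts by $-1$ on the tangent space. Hence $\varphi_3=0$, and Theorem~\ref{thm:test} recovers the reality of the critical points in \cite[Theorem 3.3]{FH}.

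For a singular and unbounded example, consider the matrices of rank at most $\varrho$. At a point $D\oplus0$, with $D$ invertible of size $\varrho$, the variety is parametrized by
$$\begin{pmatrix}D+A&B\\C&C(D+A)^{-1}B\end{pmatrix}.$$
So $\varphi_2=CD^{-1}B$ and $\varphi_3=-CD^{-1}AD^{-1}B$. An eigenvector of $\xi\cdot\varphi_2$ with nonzero eigenvalue has $A=0$, and the test is satisfied. This is the reality statement in the Eckart--Young theorem.
\end{example}

\begin{example}
Consider the heterogeneous quadratics problem on the projection flag variety ${\rm pFl}(1,2;3)$. Its critical points for generic diagonal data are isolated and are computed in \cite[Proposition 4.2]{FH}. If both diagonal matrices have increasing entries, then the Lagrange multiplier $q_{12}^*$ given there is not real. The resulting nonreal critical points persist under perturbation of the data. By Theorem~\ref{thm:main}, the problem has a fold. By homogeneity, every real flag is a fold for suitable data.
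\end{example}

The criterion also applies where no matrix decomposition is available. A hypersurface is \emph{proper Dupin} if its principal curvatures have constant multiplicities and each is constant along the leaves of its principal foliation.

\begin{corollary}\label{cor:dupin}
The following varieties are totally real, and satisfy (c) and (d).
\begin{enumerate}[(i)]
\item Every $X$ as in Theorem~\ref{thm:main} that has no simple nonzero principal curvature in a generic real normal direction.
\item The Zariski closure of every connected proper Dupin hypersurface in $\RR^n$, $n\geq2$, complete or not.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (i), the condition in Theorem~\ref{thm:test} is empty. In case (ii), the hypersurface is analytic and is an open subset of an irreducible real algebraic set \cite{CCJ}. For a simple principal curvature $\kappa$ with unit principal vector $v$ and unit normal $\xi$, we have $6\,\xi\cdot\varphi_3(v)=d\kappa(v)=0$. So condition (b) holds.
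\end{proof}

Proper Dupin hypersurfaces exist with any number of principal curvatures and any multiplicities \cite{Pinkall}, whereas compact embedded ones have $1$, $2$, $3$, $4$ or $6$ distinct principal curvatures \cite{Thorbergsson}. Theorem~\ref{thm:hyperbolic} attaches a hyperbolic polynomial to each of the local examples.

Finally, for a variety contained in a sphere centered at the origin, $d_u$ differs from $-2u\cdot x$ by a constant. So Theorem~\ref{thm:main} also characterizes the linear optimization problems on such varieties that have only real critical points. The sphere cannot be omitted from this last statement. The real locus of the smooth quartic $x^4+y^4+x^2+y^2=1$ is an oval of positive curvature, so no nonzero linear function has a real fold on it. Yet only two of the twelve critical points of a generic real linear function are real.

\end{document}
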